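\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wr}{\mathrm{Wr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{example*}{Example}

\title{A Sharp Width Threshold for Bayesian Duality\\ and Interpolation in Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Interpolating Information Criterion approximates the \emph{dual prior}, the prior density of a model's outputs on the training inputs. The known conditions for regularity of this density exclude neural networks. We determine when it is regular for tanh networks of any depth with Gaussian weights. For $n$ generic inputs in $\R^D$, and later hidden layers of width at least $n+2$, the dual prior changes from unbounded to bounded and continuous when the width of the first layer crosses $\frac{(D!)^{1/D}}{D+1}n^{1+1/D}$, up to an error of order $n$. With one hidden layer, the same threshold decides generalization. Draw a network from the posterior conditioned to interpolate noisy labels from a narrow teacher. As the noise vanishes, its predictions converge to the teacher on one side of the threshold and remain diffuse on the other. In particular, a number of samples sublinear in the width suffices.
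\end{abstract}

\section{Introduction}

When many parameters fit the data exactly, the marginal likelihood of a model depends on how much prior mass lies near those parameters. Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} made this precise through \emph{Bayesian duality}. If $F(\theta)\in\R^n$ lists the predictions on the training inputs, the marginal likelihood depends on the prior $\pi$ only through the density $\pi^\star$ of $F(\theta)$, called the \emph{dual prior}. Their Interpolating Information Criterion (IIC) approximates $-\log\pi^\star$ at the observed labels.

That theory assumes that $\det(DF\,DF^\top)^{-1/2}$ is integrable under the prior, and that the marginal likelihood stays bounded at zero temperature. The sufficient conditions for regularity in \cite{iic}, like the generalization bound in \cite{pac}, require $DF$ to have full rank everywhere. Neural networks violate this requirement at $\theta=0$. This leaves two questions about the models that motivate the theory. How wide must a network be for its dual prior to be regular? And what does a failure of regularity mean for its predictions?

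Our first result answers the first question for tanh networks of any depth with Gaussian weights. For $n$ generic inputs in $\R^D$, the critical width $h$ of the first layer is
\begin{equation}\label{eq:threshold}
h\sim\frac{(D!)^{1/D}}{D+1}\,n^{1+1/D},
\qquad\text{equivalently}\qquad
n\sim n_*(h):=\frac{\big((D+1)!\,h\big)^{D/(D+1)}}{D!}.
\end{equation}
For wider networks, the integrability assumption holds and the dual prior is bounded and continuous. For narrower networks, integrability and boundedness both fail. We locate the transition within a window of $6n$ units, for every $n$ and $D$. In fixed dimension it lies far beyond the width needed to interpolate.

Our second result shows that the \emph{singular} side of \eqref{eq:threshold} is the side on which interpolators learn. Let the labels come from a narrow teacher, plus small noise, and draw a network with one hidden layer from the prior conditioned to fit them exactly. With slightly more than $n_*(h)$ samples, its predictions converge to the teacher as the noise vanishes. With slightly fewer, they do not. Since $n_*(h)=o(h)$, this happens while the number of parameters per sample tends to infinity.

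Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:dual} proves a lower bound on the volume spanned by hidden units and deduces the regularity threshold (Theorem~\ref{thm:dual}). Section~\ref{sec:gen} proves the generalization threshold (Theorem~\ref{thm:gen}). Section~\ref{sec:disc} discusses related work and the limits of the results. Supporting tools are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $\sigma=\tanh$, and consider a network with $L$ hidden layers of widths $h=h_1,h_2,\dots,h_L$:
\[
z^{(1)}=W_1x+b_1,\qquad z^{(\ell+1)}=W_{\ell+1}\sigma(z^{(\ell)})+b_{\ell+1},\qquad f(x,\theta)=a\cdot\sigma(z^{(L)}).
\]
Under the prior $\pi$, the coordinates of $\theta\in\R^d$ are independent centered Gaussians with arbitrary positive variances. For inputs $X=(x_1,\dots,x_n)$ in $\R^D$, put $F(\theta)=(f(x_i,\theta))_{i=1}^n$ and $J=DF\,DF^\top$.

\begin{assumption}\label{ass}
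Throughout, $n\ge2$, and $h_\ell\ge n+2$ for $2\le\ell\le L$.
\end{assumption}

A statement holds for \emph{generic} $X$ if it holds outside a Lebesgue null set. It then holds almost surely when the inputs have a joint density. We write $|E|$ for Lebesgue measure. Constants $c,C>0$ may depend on the architecture, the prior, the inputs and the teacher.

A unit of the first layer has parameter $\omega=(w,b)\in\R^{D+1}$. With $\tilde x=(x,1)$, its feature vector is $\phi(\omega)=(\sigma(\omega\cdot\tilde x_i))_{i=1}^n$. Let $\Phi\in\R^{n\times h}$ have columns $\phi(\omega_1),\dots,\phi(\omega_h)$. For a set $S$ of vectors, or the set of columns of a matrix, define
\[
\Delta_q(S)=\sup_{v_1,\dots,v_q\in S}\|v_1\wedge\dots\wedge v_q\|.
\]

\subsection{Duality}

For the squared loss at temperature $\gamma$, the marginal likelihood is
\[
\mathcal Z_{n,\gamma}(y)=\E\,\mathcal N\big(y;F(\theta),\tfrac\gamma2I\big)=\E\,\mathcal N\big(y;0,\Sigma+\tfrac\gamma2I\big),
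\]
where $\Sigma$ is the covariance of $F(\theta)$ given all weights except $a$. The derivatives of $F$ in $a$ are the features of the last hidden layer, so $\Sigma\preceq CJ$.

\begin{definition}
The dual prior is \emph{regular} if $\E\det\Sigma^{-1/2}<\infty$.
\end{definition}

In the regular case, dominated convergence shows that $\pi^\star(y)=\E\,\mathcal N(y;0,\Sigma)$ is bounded, continuous and positive, and that $\mathcal Z_{n,\gamma}(y)\to\pi^\star(y)$ for every $y$ as $\gamma\to0^+$. Also $\E\det J^{-1/2}<\infty$, which is the integrability assumption of \cite{iic}. Otherwise, monotone convergence gives $\mathcal Z_{n,\gamma}(0)\to\infty$. Regularity is therefore equivalent to $F(\theta)$ having a bounded density.

Whenever the analytic function $\det J$ is not identically zero, the coarea formula shows that
\[
\pi^\star_B(y)=\int_{F^{-1}(y)\cap B}\frac{\pi(\theta)}{\det J(\theta)^{1/2}}\,\dd\mathcal H^{d-n}(\theta)
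\]
is a density for the image under $F$ of $\pi$ restricted to $B$. The \emph{cold posterior} $B\mapsto\pi_B^\star(y)/\pi^\star(y)$ is the prior conditioned on $F(\theta)=y$.

\subsection{Generic Inputs}

Set $N_j=\binom{j+D}{D}$ and $K_j=\binom{j+D}{D+1}$. There are $N_j$ monomials of degree at most $j$, and
\begin{equation}\label{eq:binom}
DK_j=\sum_{|\beta|\le j}|\beta|,\qquad K_j-K_{j-1}=N_{j-1},\qquad K_j=\frac{j+D}{D+1}N_{j-1}.
\end{equation}
Let $k=k(n)$ be the least integer with $N_k\ge n$. For fixed $D$, as $n\to\infty$,
\begin{equation}\label{eq:asymp}
k=(D!\,n)^{1/D}+O(1),\qquad K_k=\frac{(D!)^{1/D}}{D+1}n^{1+1/D}+O(n).
\end{equation}
Call units $\omega_1,\dots,\omega_r$ \emph{distinct} if every $w_l\ne0$ and $\omega_l\ne\pm\omega_{l'}$ for $l\neq l'$. The next two lemmas are variants of known facts; see \cite{fukumizu,bioli} and \cite{sontag}, respectively. Proofs are given in Appendix~\ref{app:generic}.

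\begin{lemma}[\textsc{Independence}]\label{lem:indep}
Every derivative $\sigma^{(m)}$, $m\ge0$, has only simple real zeros. If $\omega_1,\dots,\omega_r$ are distinct, the functions $1$ and $\sigma^{(m)}(\omega_l\cdot\tilde x)$, for $m\ge0$ and $l\le r$, are linearly independent over the ring of polynomials in $x$.
\end{lemma}

\begin{lemma}[\textsc{Sampling}]\label{lem:sample}
Let $g_1,\dots,g_q$ be analytic in $(x,\tau)\in\R^D\times\R^p$. For generic $X$, the matrix $(g_l(x_i,\tau))_{i,l}$ has rank at least $\min\{q,n-p\}$ at every $\tau$ for which the functions $g_l(\cdot,\tau)$ are linearly independent.
\end{lemma}

In particular, let $\Pi_j\subseteq\R^n$ be the span of the vectors $X^\beta=(x_i^\beta)_{i=1}^n$ with $|\beta|\le j$. For generic $X$, we have $\dim\Pi_j=\min\{N_j,n\}$, and so $\Pi_k=\R^n$.

\section{Regularity of the Dual Prior}\label{sec:dual}

The dual prior is large where the hidden units span little volume. We will show that any set of units of measure $t$ spans a volume of at least roughly $t^{K_k}$. The first step is a version with parameters of Gressman's affine curvature inequality \cite{gressman}.

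\begin{lemma}[\textsc{Wronskian Inequality}]\label{lem:wr}
Let $Q\subset\R^D$ and $T$ be compact boxes, and let $G(w,\tau)\in\R^{N_j}$ be analytic near $Q\times T$. Put $\Wr=\det(\partial_w^\beta G)_{|\beta|\le j}$. There is $c>0$ such that for all $\tau\in T$ and all $E\subseteq Q$ of positive measure,
\[
\Delta_{N_j}(G(E,\tau))\ge c\,|E|^{K_j}\inf_{w\in E}|\Wr(w,\tau)|.
\]
\end{lemma}

\begin{proof}
We may assume that $E$ is compact and that the infimum is positive. The coordinates of $G(\cdot,\tau)$ are then linearly independent, and by analyticity they remain so on $E$. Let $M$ be a matrix with columns in $G(E,\tau)$ and with $|\det M|=\Delta_{N_j}(G(E,\tau))>0$. By Cramer's rule, $\tilde G=M^{-1}G(\cdot,\tau)$ satisfies $\|\tilde G\|_\infty\le1$ on $E$.

Apply the Yomdin--Gromov theorem (Appendix~\ref{app:tame}) to the sets
\[
\{(w,\tilde G(w)):w\in Q,\ \|\tilde G(w)\|_\infty\le1\},
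\]
which form a bounded definable family indexed by $(M,\tau)$. Each is covered by at most $C$ maps $(\psi,\tilde G\circ\psi)$ on $(0,1)^D$ whose derivatives up to order $j+1$ are bounded by $C$. For one of them, $\psi$ covers a part of $E$ of measure at least $|E|/C$. By the area formula, there is a point $u$ with $\psi(u)\in E$ and $|\det D\psi(u)|\ge|E|/C$.

The chain rule acts on derivatives of order at most $j$ by a block triangular matrix. Its diagonal blocks are the symmetric powers of $D\psi$, so by \eqref{eq:binom} its determinant is $(\det D\psi)^{K_j}$. Hence
\[
C\ge\big|\det(\partial^\beta(\tilde G\circ\psi)(u))_{|\beta|\le j}\big|
=\frac{|\Wr(\psi(u),\tau)|\,|\det D\psi(u)|^{K_j}}{|\det M|}.\qedhere
\]
\end{proof}

For network features, the Wronskian has zeros. The next proposition shows that these affect the exponent only at lower order. The map $A$ is needed in Section~\ref{sec:gen}; in this section it is the identity.

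\begin{proposition}[\textsc{Spread of the Features}]\label{prop:spread}
Suppose that $\Pi_k=\R^n$. Let $A_0:\R^n\to\R^{n'}$ be linear and surjective. Let $j\ge0$, $q\ge1$ and $0\le e\le q$ be integers such that
\begin{enumerate}
\item[(i)] $\dim A_0\Pi_j\ge q$;
\item[(ii)] whenever $w\ne0$, the vectors $A_0\partial_w^\beta\phi(w,b)$, $|\beta|\le j$, span at least $q-e$ dimensions.
\end{enumerate}
Put $\kappa=K_j+\max\{q,e(k+1)\}$. For each compact cube $\Omega\subset\R^{D+1}$, there are $c>0$ and a neighbourhood of $A_0$ in which
\[
\Delta_q(A\phi(E))\ge c|E|^\kappa\qquad\text{for all }E\subseteq\Omega\text{ of positive measure}.
\]
\end{proposition}

\begin{proof}
By compactness and the pigeonhole principle, it suffices to treat sets $E$ in a small cube around an arbitrary point $(\bar w,\bar b)$.

\emph{Case $\bar w=0$.} By (i), there are $q$ coordinates of $\R^{n'}$ and a set $\mathcal B$ of $q$ multi-indices of degree at most $j$ for which the corresponding minor of $(A_0X^\beta)_{\beta\in\mathcal B}$ is nonzero. Form $G$ from these $q$ coordinates of $A\phi$ and the monomials $w^\beta$ with $|\beta|\le j$, $\beta\notin\mathcal B$. Since $\partial_w^\beta\phi(0,b)=\sigma^{(|\beta|)}(b)X^\beta$, at $A=A_0$ we have
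\[
|\Wr(0,b)|=c\prod_{\beta\in\mathcal B}|\sigma^{(|\beta|)}(b)|.
\]
By Lemma~\ref{lem:indep}, this vanishes to order at most $q$ at $\bar b$. Thus some derivative of $\Wr$ of order at most $q$ is bounded away from zero on a small cube, for all $A$ near $A_0$. The sublevel estimate \eqref{eq:sublevel} gives $|\Wr|\ge c|E|^q$ on at least half of $E$.

Some slice of this half, at a fixed $b$, has $D$-dimensional measure at least $c|E|$. Lemma~\ref{lem:wr}, with $\tau=(b,A)$, gives an $N_j\times N_j$ determinant of size at least $c|E|^{K_j+q}$. Expand it along the $q$ rows that come from $A\phi$. The other entries are bounded, so $\Delta_q(A\phi(E))\ge c|E|^{K_j+q}$.

\emph{Case $\bar w\ne0$.} By (ii), some $q-e$ coordinates of $A_0\phi$ have linearly independent Taylor polynomials of degree $j$ in $w$. Complete them with monomials in $w-\bar w$ to a map $G$ whose Wronskian is nonzero at $(\bar w,\bar b)$. Slicing and expanding as before gives
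\[
\Delta_{q-e}(A\phi(E))\ge c|E|^{K_j},
\]
where $\Delta_0=1$.

It remains to add $e$ vectors. Suppose that all derivatives of $\omega\mapsto\xi\cdot\phi(\omega)$ of orders $k$ and $k+1$ vanish at a point. Then
\[
\sum_i\xi_i\,\sigma^{(m)}(\omega\cdot\tilde x_i)\,\tilde x_i^{\otimes m}=0\qquad(m=k,k+1).
\]
The tensors are linearly independent because $\Pi_k=\R^n$. Since $\sigma^{(k)}$ and $\sigma^{(k+1)}$ have no common zero, $\xi=0$. By compactness and \eqref{eq:sublevel}, it follows that $\sup_E|\zeta\cdot A\phi|\ge c|E|^{k+1}$ for every unit vector $\zeta\in\R^{n'}$. So $A\phi(E)$ contains a vector at distance at least $c|E|^{k+1}$ from any given proper subspace. Adding $e$ such vectors in turn gives $\Delta_q(A\phi(E))\ge c|E|^{K_j+e(k+1)}$.
\end{proof}

A sample compression argument turns this into a tail bound for random units.

\begin{lemma}[\textsc{Small Volumes}]\label{lem:tail}
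In the setting of Proposition~\ref{prop:spread}, let $\omega_1,\dots,\omega_m$ be independent and uniform on $\Omega$, with $m>q$. Uniformly for $A$ near $A_0$,
\[
\PP\big(\Delta_q(\{A\phi(\omega_1),\dots,A\phi(\omega_m)\})\le t\big)\le Ct^{(m-q)/\kappa}.
\]
\end{lemma}

\begin{proof}
Let $V$ have the first $q$ vectors as columns. Write $s_1\ge\dots\ge s_q$ for its singular values and $\Delta=\prod_ls_l$. Analyticity gives $\Delta>0$ almost surely. Let $E$ be the set of $\omega\in\Omega$ such that replacing any one column by $A\phi(\omega)$ does not increase $\Delta$.

Write $A\phi(\omega)=V\lambda+v^\perp$, with $v^\perp$ orthogonal to the columns. Replacing column $l$ multiplies $\Delta$ by $(\lambda_l^2+\|v^\perp\|^2/\delta_l^2)^{1/2}$, where $\delta_l$ is the distance from that column to the span of the others. Since $\sum_l\delta_l^{-2}=\sum_ls_l^{-2}$, on $E$ we have $\|\lambda\|_\infty\le1$ and $\|v^\perp\|\le\sqrt q\,s_q$. Any $q$ vectors from $A\phi(E)$ therefore form a matrix whose $l$th singular value is at most $2qs_l$. So $\Delta_q(A\phi(E))\le(2q)^q\Delta$, and Proposition~\ref{prop:spread} gives $|E|\le C\Delta^{1/\kappa}$.

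If the first $q$ vectors attain the maximum and $\Delta\le t$, the other $m-q$ points all lie in $E$. This has probability at most $Ct^{(m-q)/\kappa}$. Sum over the $\binom mq$ possible maximizers.
\end{proof}

We can now prove the first main result.

\begin{theorem}[\textsc{Regularity Threshold}]\label{thm:dual}
Let the depth $L$ and the input dimension $D$ be arbitrary, and let $k=k(n)$.
\begin{enumerate}
\item[(a)] If $h>K_k+4n$, then for generic $X$ the dual prior is regular. In particular, $\E\det J^{-1/2}<\infty$, and $\mathcal Z_{n,\gamma}(y)$ has a finite positive limit for every $y$.
\item[(b)] If $h\le K_k-2n$, then for every $X$ we have $\E\det J^{-1/2}=\infty$, and the dual prior is not regular.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the first layer.} For $w\ne0$, the functions $\sigma^{(|\beta|)}(w\cdot x+b)x^\beta$, $|\beta|\le k$, are independent by Lemma~\ref{lem:indep}. Lemma~\ref{lem:sample}, with $p=D+1$, shows that Proposition~\ref{prop:spread} applies with $A_0=I$, $j=k$, $q=n$ and $e=\min\{n,D+1\}$.

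If $k=1$, then $e(k+1)\le2n$. If $k\ge2$, then $n>N_{k-1}\ge1+(k-1)D$, which gives $(D+1)(k+1)\le3n$. Hence $\kappa\le K_k+3n$, and the exponent $(h-n)/\kappa$ in Lemma~\ref{lem:tail} exceeds one. Lemma~\ref{lem:growth} in Appendix~\ref{app:tame} controls the dependence of the constant on the cube, and yields
\begin{equation}\label{eq:first}
\int_{[-R,R]^{h(D+1)}}\Delta_n(\Phi)^{-1}\,\dd\omega\le e^{CR}\qquad(R\ge1).
\end{equation}
If $L=1$, then $\det\Sigma^{1/2}\ge c\,\Delta_n(\Phi)$. The prior density is at most $Ce^{-cR^2}$ outside the cube of radius $R$, so summing over shells proves (a).

\emph{Step 2: gradients of the later layers.} Let $L\ge2$. Write $f=G(z^{(2)})$, where $G$ depends on $\vartheta=(W_3,b_3,\dots,a)$. Then
\[
\nabla G=D_2W_3^\top D_3\cdots W_L^\top D_La,\qquad D_\ell=\mathrm{diag}\,\sigma'(z^{(\ell)}).
\]
For $\|\vartheta\|_\infty\le R$ and $\|z^{(2)}\|\le CR$, all preactivations are $O(R)$, so $D_\ell\succeq e^{-CR}I$.

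Fix $z=z^{(2)}$, and change variables from $b_\ell$ to $z^{(\ell)}$ for $\ell\ge3$. This has Jacobian one, and makes the $D_\ell$ independent of the weight matrices. Since every $h_\ell$ with $\ell\ge2$ exceeds $n+1$, we have $\int\|W_\ell^\top v\|^{-n-1}\dd W_\ell\le e^{CR}\|v\|^{-n-1}$. Integrating $W_3,\dots,W_L,a$ in turn gives $\int\|\nabla G(z)\|^{-n-1}\dd\vartheta\le e^{CR}$.

For a unit vector $u$, put $\mu_u(z)=\min_{|t|\le CR}\|\nabla G(z+tu)\|$. Both $\nabla G$ and its Lipschitz constant are at most $e^{CR}$. So $\|\nabla G(z+tu)\|\le2\mu_u(z)$ on an interval of length $e^{-CR}\mu_u(z)$, and therefore
\begin{equation}\label{eq:grad}
\int\mu_u(z)^{-n}\dd\vartheta\le e^{CR}\int\!\!\int_{|t|\le CR}\|\nabla G(z+tu)\|^{-n-1}\dd t\,\dd\vartheta\le e^{CR}.
\end{equation}

\emph{Step 3: the deep network.} We show that for every box $B=\prod_iI_i\subset\R^n$,
\begin{equation}\label{eq:deep}
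|\{\theta\in[-R,R]^d:F(\theta)\in B\}|\le e^{CR}|B|.
\end{equation}
Summing over shells then shows that $F(\theta)$ has a bounded density, which proves (a).

Let $z_i=z^{(2)}(x_i)$. By compactness, there is a finite set of unit vectors such that, for any $\theta$, one of them satisfies $|u\cdot\nabla G(z_i)|\ge c\|\nabla G(z_i)\|$ for all $i$. It suffices to treat the parameters $\theta$ served by one $u$. Decompose $W_2=uv^\top+W^\perp$ with $u^\top W^\perp=0$. Then $z_i=z_i^\perp+t_iu$, where $t=\Phi v$, and $z_i^\perp$ depends on neither $v$ nor $\vartheta$.

Fix every variable except $v$. The image of Lebesgue measure on $\{\|v\|\le CR\}$ under $\Phi$ has density at most $e^{CR}/\Delta_n(\Phi)$. Each function $g_i(t)=G(z_i^\perp+tu)$ has a uniformly bounded number of intervals of monotonicity (Appendix~\ref{app:tame}). The conditions $g_i(t_i)\in I_i$ and $|g_i'(t_i)|\ge c\mu_u(z_i^\perp)$ thus confine $t_i$ to a set of measure at most $C|I_i|/\mu_u(z_i^\perp)$. The relevant $v$ have measure at most
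\[
e^{CR}\,|B|\,\Delta_n(\Phi)^{-1}\prod_i\mu_u(z_i^\perp)^{-1}.
\]
Integrate over $\vartheta$ using H\"older's inequality and \eqref{eq:grad}, and over the remaining variables using \eqref{eq:first}. This gives \eqref{eq:deep}.

\emph{Step 4: proof of (b).} Suppose that $\|W_1\|\le\delta$ and that the other parameters lie in $[-1,1]$. This event has prior probability at least $c\delta^{Dh}$. Each coordinate of $\nabla_\theta f$ is a smooth function of $W_1x$, possibly multiplied by one coordinate of $x$. By Taylor's theorem, each column of $DF$ lies within $C\delta^j$ of $\Pi_j$. The $i$th singular value of $DF$ is therefore at most $C\delta^j$ whenever $i>N_j$. As $n>N_{k-1}$,
\[
\det J^{1/2}\le C\prod_{1\le|\beta|\le k-1}\delta^{|\beta|-1}\le C\delta^{DK_{k-1}-n}.
\]
By \eqref{eq:binom}, $h\le K_k-2n$ implies $Dh<DK_{k-1}-n$. Letting $\delta\to0$ gives $\E\det J^{-1/2}=\infty$.
\end{proof}

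\begin{example*}[\textsc{Planar Inputs}]
For $D=2$ and $n=1000$, we have $k=44$ and $K_k=15180$. A shallow network of width $1000$ can already interpolate any labels. Its dual prior is nevertheless unbounded at every width up to $13180$, and it is regular at every width above $19180$.
\end{example*}

\section{The Generalization Threshold}\label{sec:gen}

From now on $L=1$, so $f(x,\theta)=\sum_{l\le h}a_l\sigma(\omega_l\cdot\tilde x)$. Fix a teacher $f_0$ of the same form, of width $h_0\le h$. The labels are
\[
y_\eta=y_0+\eta\zeta,\qquad y_0=(f_0(x_i))_{i=1}^n,\qquad\zeta\sim\mathcal N(0,I_n).
\]
Let $\theta_\eta$ be drawn from the cold posterior at $y_\eta$, so that it fits the noise exactly. Probabilities refer to $\zeta$ and this draw, with $X$ fixed.

\begin{definition}
The cold posterior \emph{recovers} $f_0$ if, for every $x\in\R^D$, there is $c>0$ such that
\[
\PP\big(|f(x,\theta_\eta)-f_0(x)|\ge\eta^c\big)\to0\qquad\text{as }\eta\to0^+.
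\]
It \emph{remains diffuse} if, for almost every $x$, there is $C$ such that
\[
\limsup_{\eta\to0^+}\PP\big(|f(x,\theta_\eta)-f_0(x)|\le\rho\big)\le C\rho\qquad\text{for all }\rho>0.
\]
\end{definition}

We compare two exponents. The first measures the prior cost of copying the teacher and absorbing the noise in the redundant units.

\begin{lemma}[\textsc{Evidence Near the Teacher}]\label{lem:lower}
Let $X$ be generic, and let $\Lambda$ be either of
\begin{align*}
\Lambda_1&=n+(D+2)h_0+D(h-K_{k-1})/k&&\text{if }n\le h-h_0,\\
\Lambda_2&=h+(D+1)h_0&&\text{if }n\le\tfrac12(D+2)(h-h_0-2).
\end{align*}
Then $\det J\not\equiv0$. For each $M$ there is $c>0$ such that, for small $\eta$, we have $\pi^\star(y)\ge c\eta^{\Lambda-n}$ for almost every $y$ with $\|y-y_0\|\le M\eta$.
\end{lemma}

\begin{proof}
With prior probability at least $c\eta^{(D+2)h_0}$, the first $h_0$ units are within $\eta$ of the teacher's units. Their output is then $y_0+O(\eta)$. It remains to bound from below, on a ball of radius $O(\eta)$ about zero, the density of the output of the other $m=h-h_0$ units. Both constructions below also exhibit a point where $DF$ has rank $n$.

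\emph{For $\Lambda_1$, shrink the input weights.} Let $P_j$ be the orthogonal projection onto $\Pi_j\ominus\Pi_{j-1}$, with $\Pi_{-1}=0$, and put $S_\delta=\sum_{j\le k}\delta^{-j}P_j$. As $\delta\to0$, locally uniformly,
\[
S_\delta\,\phi(\delta v,b)\to\sum_{j\le k}\frac{\sigma^{(j)}(b)}{j!}P_j\big((v\cdot x_i)^j\big)_{i=1}^n.
\]
These limits span $\R^n$, because scaling $v$ separates the degrees and powers of linear forms span the homogeneous polynomials. As $m\ge n$, there is a bounded open set of $(v_l,b_l)_{l\le m}$ on which the matrix with columns $S_\delta\phi(\delta v_l,b_l)$ has $n$ singular values in $[c,C]$, for all small $\delta$. The corresponding hidden weights have prior probability at least $c\delta^{Dh}$.

Take $\delta=\eta^{1/k}$, so that $\|S_\delta\|=1/\eta$. Given these hidden weights, the output is Gaussian, with density at least $c\det S_\delta\ge c\delta^{-DK_{k-1}}$ on the ball. Multiplying the three factors gives $c\eta^{\Lambda_1-n}$.

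\emph{For $\Lambda_2$, shrink the output weights.} Fix $r=\lceil n/(D+2)\rceil$ distinct units with output weight $1$. By Lemmas~\ref{lem:indep} and~\ref{lem:sample}, their Jacobian has rank $n$. Since $2r\le m$, we can add a copy of each with weight $-1$, and give the rest weight $0$. At this point the output is zero and the output map is a submersion.

By homogeneity in $a$, every vector of $\R^n$ is attained at a point where the map is a submersion. The image of Lebesgue measure on a suitable bounded set therefore has density bounded below on any prescribed ball. Multiplying the $m$ output weights by $\eta$ gives density at least $c\eta^{m-n}$ on the ball of radius $O(\eta)$.
\end{proof}

The second exponent measures the cost of fitting the teacher's labels with a different function.

\begin{proposition}[\textsc{Spurious Interpolators}]\label{prop:spurious}
Let $X$ be generic, and let $s$ be either of
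\[
s_1=(D+2)\Big\lfloor\frac n{2D+3}\Big\rfloor,\qquad
s_2=N_j+\Big\lfloor\frac{n-N_j}{D+2}\Big\rfloor-1,
\]
where in the second case $K_j+2n<h$ and $N_j+2(D+2)\le n$. For every $x$ and every $0<s'<s$, there is $C$ such that
\begin{equation}\label{eq:spurious}
\pi\big(\|F(\theta)-y_0\|\le t,\ |f(x,\theta)-f_0(x)|\ge\rho\big)\le C\rho^{-C}t^{s'}\qquad(t>0,\ 0<\rho\le1).
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar\theta$ satisfy $F(\bar\theta)=y_0$ and $f(\cdot,\bar\theta)\ne f_0$. We first show that $\bar\theta$ has a neighbourhood $U$ with
\begin{equation}\label{eq:local}
|\{\theta\in U:\|F(\theta)-y_0\|\le t\}|\le Ct^s.
\end{equation}
Merge the units of $\bar\theta$ that agree up to sign. This writes $f(\cdot,\bar\theta)$ as a constant plus $m$ distinct units with nonzero weights. Such functions form a family with $(D+2)m+1$ parameters. Applying Lemma~\ref{lem:sample} with $q=1$ to their differences from $f_0$ gives $(D+2)m+1\ge n$. So for any $r\le(n-1)/(D+2)$, we can select $r$ distinct units of $\bar\theta$ with $a_l\ne0$. Number them $1,\dots,r$.

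\emph{For $s_1$,} take $r=\lfloor n/(2D+3)\rfloor$. The $(D+2)r$ functions given by $\sigma(\omega_l\cdot\tilde x)$ and the coordinates of $\sigma'(\omega_l\cdot\tilde x)\tilde x$ are independent by Lemma~\ref{lem:indep}. They depend on $(D+1)r$ parameters, so by Lemma~\ref{lem:sample} they remain independent on $X$. Thus $DF(\bar\theta)$ has rank at least $s_1$, which gives \eqref{eq:local}.

\emph{For $s_2$,} take $q=N_j$ and $r=s_2-q\ge1$, so that $n\ge q+(D+2)(r+1)$. Apply Lemmas~\ref{lem:indep} and~\ref{lem:sample}, with at most $(D+1)(r+1)$ parameters. They show that the span $V$ of $\phi(\omega_1),\dots,\phi(\omega_r)$ satisfies
\[
\dim(V+\Pi_j)=q+r,\qquad
\dim\big(V+\mathrm{span}\{\partial_w^\beta\phi(\omega):|\beta|\le j\}\big)\ge q+r-1\quad(w\ne0).
\]
In the second bound, one dimension is lost when $\omega=\pm\omega_l$; in that case the lemmas are applied with unit $l$ omitted.

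For $\tau=(\omega_1,\dots,\omega_r)$ near its value at $\bar\theta$, choose continuously a matrix $A(\tau)$ with orthonormal rows and kernel $V$. Proposition~\ref{prop:spread} applies with $e=1$, and $\kappa\le K_j+n$. Since $h-r-q>K_j+n$, Lemma~\ref{lem:tail} shows that $\Delta_q(A(\tau)\Phi)^{-1}$ is locally integrable over the other $h-r$ units, uniformly in $\tau$.

For fixed hidden weights, the bounded output weights with $\|\Phi a-y_0\|\le t$ have measure at most
\[
\frac{Ct^{q+r}}{\Delta_{q+r}(\Phi)}\le\frac{Ct^{q+r}}{\Delta_q(A(\tau)\Phi)}.
\]
Integrating over the hidden weights gives \eqref{eq:local}.

Finally, consider the compact set on which $\|\omega_l\|_\infty\le R$ for all $l$, $\|a\|_\infty\le e^R$, and $|f(x,\theta)-f_0(x)|\ge e^{-R}$. At its points with $F\ne y_0$, the bound \eqref{eq:local} is trivial. By a finite cover, its intersection with $\{\|F-y_0\|\le t\}$ has measure at most $C(R)t^s$. Lemma~\ref{lem:growth} turns this into $e^{CR}t^{s'}$. Use this on the shell $i-1\le\|\theta\|_\infty\le i$ with $R=i+\log(1/\rho)$, and sum against the Gaussian density. This proves \eqref{eq:spurious}.
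\end{proof}

Comparing the two exponents gives the second main result. Recall $n_*=n_*(h)$ from \eqref{eq:threshold}.

\begin{theorem}[\textsc{Generalization Threshold}]\label{thm:gen}
For each teacher $f_0$, the following hold for generic $X$.
\begin{enumerate}
\item[(a)] \emph{(Fixed dimension.)} Given $D\ge1$ and $\varepsilon\in(0,1)$, there are $\varepsilon'>0$ and $H$, depending only on $D$ and $\varepsilon$, such that for $h\ge H$ and $h_0\le\varepsilon'n_*$, the cold posterior
\[
\text{remains diffuse if }n\le(1-\varepsilon)n_*,\qquad
\text{recovers $f_0$ if }(1+\varepsilon)n_*\le n\le h-h_0.
\]
\item[(b)] \emph{(High dimension.)} It remains diffuse if $n<2^D$ and $6(n+1)\le h$. It recovers $f_0$ if
\[
2h+2(D+2)(h_0+1)\le n\le\tfrac12(D+2)(h-h_0-2).
\]
\end{enumerate}
In the diffuse cases, $\pi^\star(y_\eta)$ has a finite positive limit. In the recovering cases, there is $c>0$ such that $\pi^\star(y_\eta)\ge\eta^{-c}$ with probability tending to one.
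\end{theorem}

\begin{proof}
\emph{The diffuse cases.} In both, $h>K_{k(n+1)}+4(n+1)$. In (a), this follows from \eqref{eq:asymp}. In (b), $n+1\le2^D\le N_D$ gives $k(n+1)\le D$, and so $K_{k(n+1)}<2(n+1)$ by \eqref{eq:binom}.

Apply Theorem~\ref{thm:dual} to $X$ and to $(X,x)$. For almost every $x$, the pair $(F(\theta),f(x,\theta))$ has a bounded density, while $\pi^\star$ is continuous and positive. The conditional density of $f(x,\theta)$ given $F(\theta)=y$ is therefore bounded, uniformly for $y$ near $y_0$.

\emph{A criterion for recovery.} Suppose that Lemma~\ref{lem:lower} and Proposition~\ref{prop:spurious} apply with $\Lambda<s$. Fix a positive $s'\in(\Lambda,s)$, and let $B=\{\theta:|f(x,\theta)-f_0(x)|\ge\eta^c\}$. Integrating \eqref{eq:spurious} gives
\[
\E\,\pi_B^\star(y_\eta)=\int_B\mathcal N(F(\theta);y_0,\eta^2I)\,\pi(\theta)\,\dd\theta\le C\eta^{s'-Cc-n}.
\]
Dividing by the lower bound of Lemma~\ref{lem:lower},
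\[
\PP(\theta_\eta\in B)\le\PP(\|\zeta\|>M)+C_M\,\eta^{s'-\Lambda-Cc}.
\]
Choose $c$ small, let $\eta\to0$, and then let $M\to\infty$. This proves recovery. The claim about $\pi^\star(y_\eta)$ follows from Lemma~\ref{lem:lower}, since $\Lambda<s\le n$.

\emph{Recovery in (b).} Here $s_1>n/2-(D+2)\ge\Lambda_2$.

\emph{Recovery in (a).} Put $u=n/n_*\ge1+\varepsilon$. By \eqref{eq:asymp} and the inequality $Du^{-1/D}\le D-1+1/u$, as $h\to\infty$,
\[
\Lambda_1-(D+2)h_0=n_*\,\frac{u+Du^{-1/D}}{D+1}+o(n)\le n_*\Big(1+\frac{(u-1)^2}{(D+1)u}\Big)+o(n).
\]
If $u\le5/2$, take the largest $j$ with $K_j+2n<h$. Then $N_j\sim n_*$, so $s_2$ is available for large $h$, and
\[
s_2=n_*\Big(1+\frac{u-1}{D+2}\Big)+o(n).
\]
For $1<u<D+2$, we have $\frac{(u-1)^2}{(D+1)u}<\frac{u-1}{D+2}$.

If $u\ge5/2$, we use $s_1=\frac{D+2}{2D+3}n+O(1)$. The main term in the bound on $\Lambda_1$, divided by $n$, is decreasing in $u$, and so
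\[
\frac1u+\frac{(1-1/u)^2}{D+1}\le\frac25+\frac9{25(D+1)}<\frac{D+2}{2D+3}.
\]
In both ranges, the gap between the main terms is at least $c(D,\varepsilon)\,n$. This absorbs $(D+2)h_0+o(n)$ when $\varepsilon'$ is small and $h$ is large. Hence $\Lambda_1<s$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Interpreting the Threshold}

The threshold balances prior mass against volume in label space. Shrinking the input weights to size $\delta$ costs prior mass $\delta^{Dh}$. It also confines the outputs to a box with sides $\delta^{|\beta|}$, whose volume is about $\delta^{DK_k}$. This is the flat limit familiar from kernel interpolation \cite{flat}. Theorem~\ref{thm:dual} says that, to leading order in fixed dimension, no other degeneration of the network is more efficient.

The theorem verifies the integrability and boundedness assumptions behind the IIC for wide networks. By Sard's theorem, the requirement that $DF$ have full rank on the interpolating set holds for almost every label vector. Theorem~\ref{thm:gen} shows what regularity costs: it keeps the predictive density bounded, which prevents the posterior from identifying the teacher. In the singular range covered by that theorem, the divergence of the evidence signals that the teacher has been found.

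\subsection{Related Work}

\emph{Singular learning theory.} Shrinking redundant input weights is Watanabe's method for bounding the learning coefficient \cite{wat01}; see also \cite{aw,kuru,wat26}. For large width, these upper bounds have order $h^{D/(D+1)}$, and Lemma~\ref{lem:lower} adapts the construction. The learning coefficient concerns the population loss, and does not by itself control a finite sample. For example, the model $(x-b)^2\sum_{l=1}^ha_lx^l$ has learning coefficient $h/2$ at the zero function, but its dual prior is unbounded already for $n=1$. Propositions~\ref{prop:spread} and~\ref{prop:spurious} provide the finite-sample control.

\emph{Random interpolators.} Typical interpolating networks are known to generalize for quantized weights \cite{buzaglo,harel} and for ReLU networks \cite{madhow}. Perfect recovery thresholds have been computed for quadratic networks with a matched prior \cite{maillard}. The closest result for analytic networks is due to Yoshida, Ishikawa and Imaizumi \cite{yoshida}. They prove exact recovery from noiseless labels under the surface measure on the interpolating set, with a sample size that is linear in $h$ in our setting. Theorem~\ref{thm:gen} concerns the cold posterior, allows interpolated noise, and gives a sublinear sample size with a matching converse.

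\emph{Densities of network outputs.} Exact priors at a single input are known for linear and ReLU networks \cite{zvp}. For polynomial maps, Glazer and Hendel \cite{gh} show that sufficiently many convolutions regularize the image of a smooth measure. We are not aware of an earlier sharp width threshold for the joint density of a nonlinear network at many inputs.

\subsection{Limitations}

Recovery is proved for one hidden layer only, although the diffuse cases hold at any depth by the same proof. The constant in \eqref{eq:threshold} is sharp for fixed $D$. In high dimension, Theorem~\ref{thm:gen}(b) places the transition for a narrow teacher between about $h/6$ and $2h$. Finally, the limit $\eta\to0$ is taken at fixed $n$ and $h$, and we do not estimate how small the noise must be.

\appendix

\section{Tools from Tame Geometry}\label{app:tame}

We use three o-minimal expansions of the real field: by restricted analytic functions, by the exponential function \cite{wilkie}, and by the real powers $v\mapsto v^\alpha$ on $(0,\infty)$ \cite{miller}. In any o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of components, and dimension is additive over fibres \cite{vdd}. For the exponential function, the first fact gives the bound on intervals of monotonicity used in Theorem~\ref{thm:dual}. We also use the following three results.

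\medskip\noindent\textsc{Yomdin--Gromov theorem} \cite[Corollary 5.2]{pw}. \emph{Given a uniformly bounded definable family of sets of dimension $D$, and an integer $r$, there is $C$ such that each set is a union of the images of at most $C$ maps of class $\mathcal C^r$ on $(0,1)^D$, with derivatives up to order $r$ bounded by $C$.}

\medskip\noindent\textsc{Polynomial boundedness} \cite{miller}. \emph{A function of one variable $V$ that is definable using real powers is bounded by a power of $V$ for large $V$.}

\medskip\noindent\textsc{Sublevel estimate} (van der Corput; see \cite{ccw}). \emph{Consider a family of functions that is bounded in $\mathcal C^{m+1}$ near a compact cube, with $m\geq1$. Suppose that $\max_{|\alpha|\le m}|\partial^\alpha g|$ is uniformly bounded below on the cube. Then, on the cube and uniformly over the family,}
\begin{equation}\label{eq:sublevel}
|\{|g|\le t\}|\le Ct^{1/m}.
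\end{equation}

The next lemma transfers estimates on compact sets to the Gaussian prior.

\begin{lemma}[\textsc{Growth of Constants}]\label{lem:growth}
Let $S_{R,t}$ consist of the points $(\omega_1,\dots,\omega_h,a)$ with $\|\omega_l\|_\infty\le R$ and $\|a\|_\infty\le e^R$ that satisfy a fixed semialgebraic condition on $t$, $e^R$, $a$ and finitely many values $\sigma(\omega_l\cdot\tilde x)$ at fixed inputs. The coordinates $a$ may be absent. Suppose that $S_{R,t}$ increases with $R$, and that $|S_{R,t}|\le C(R)t^s$ for each $R$. Then for $0<s'<s$, there is $C$ such that $|S_{R,t}|\le e^{CR}t^{s'}$ for all $R\ge1$ and $t>0$.
\end{lemma}

\begin{proof}
Put $V=e^R$. Replace each coordinate $\omega$ of a hidden unit by $e^\omega/V$, and replace $a$ by $a/V$. Volumes change by factors between $V^{-C}$ and $V^C$. The sets now lie in a fixed cube $[-1,1]^p$. They are definable using real powers, because $\tanh(\omega_l\cdot\tilde x)$ is a rational function of a product of powers of $V$ and the new coordinates.

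Volume need not be definable, so we use a substitute. In dimension zero, let $\nu$ be $1$ on a point and $0$ on the empty set. For a set $S$ with slices $S_u$ over its first coordinate, let
\[
\nu(S)=\sup_{I}\,|I|\inf_{u\in I}\nu(S_u),
\]
where $I$ ranges over intervals. This is definable in families, and $\nu(S)\le|S|$ by Fubini's theorem. Conversely, $\{u:\nu(S_u)>\lambda\}$ is a union of at most $C$ intervals, each of length at most $\nu(S)/\lambda$. By induction on the dimension, for $0<\beta<1$,
\[
|S|\le C\int\nu(S_u)^\beta\dd u\le C\int_0^\infty\lambda^{\beta-1}\min\{1,\nu(S)/\lambda\}\,\dd\lambda\le C\nu(S)^\beta.
\]
The function $V\mapsto\sup_{t>0}t^{-s}\nu(S_{R,t})$ is finite and definable, so it is at most $V^C$ for large $V$. Take $\beta=s'/s$. Bounded values of $R$ are covered by monotonicity.
\end{proof}

\section{Independence on Generic Inputs}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
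We have $\sigma^{(m)}=P_m(\tanh)$, where $P_0(T)=T$ and $P_{m+1}=(1-T^2)P_m'$. By Rolle's theorem and induction, $P_m$ has degree $m+1$ and has $m+1$ simple roots in $[-1,1]$. This proves the first claim.

Suppose there is a nontrivial relation with polynomial coefficients. Restrict it to a generic line. The nonzero coefficients remain nonzero, and after changing signs the units become $\sigma(\alpha_lt+\beta_l)$, with $\alpha_l>0$ and with different pairs $(\alpha_l,\beta_l)$. The relation extends meromorphically to complex $t$.

Among the units that occur, take one with the largest slope $\alpha$. Its poles are $(-\beta+\mathrm{i}\pi p/2)/\alpha$ for odd $p$. Another unit with the same slope has poles with a different real part. A unit with slope $\alpha'<\alpha$ shares the pole only if $p\alpha'/\alpha$ is an integer, which happens for at most one prime $p$. So infinitely many poles are not shared.

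Since $\sigma^{(m)}$ has poles of order $m+1$, the polynomial multiplying the highest derivative of this unit vanishes at each unshared pole. It is therefore zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
By countable exhaustion, restrict $\tau$ and $X$ to compact boxes. All sets below are then definable using restricted analytic functions. Fix a $\tau$ at which the functions are independent, and suppose the rank is less than $\min\{q,n-p\}$. Then at least $p+1$ rows lie in the span of the preceding rows, and each such span is a proper subspace of $\R^q$.

Given the earlier inputs, each of these conditions confines $x_i$ to the zero set of a nonzero analytic function. The exceptional $X$ for this $\tau$ therefore form a set of dimension at most $nD-p-1$. The union over $\tau$ has dimension at most $nD-1$, and is null.
\end{proof}

\end{document}
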